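# Bayes Complexity vs Training Time: Langevin Dynamics Attains It with One Hidden Layer but Not with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes complexity of Głuch and Urbanke (2023) bounds the number of samples that the posterior of a neural network needs to learn a function. It describes trained networks only if training reaches that posterior. We prove that for univariate ReLU networks this depends on depth.

(i) Take one hidden layer and a prior broad enough to cover the slopes of the target. Then Langevin dynamics has an inverse polynomial spectral gap at every width $k\ge 9c+60$, where $c$ is the number of linear pieces needed to fit the target to the noise level. The degree of the polynomial is an absolute constant. Hence noisy gradient descent attains the Bayes complexity bound in polynomially many steps.

(ii) With three or more hidden layers this fails. There are periodic functions with $\Theta(m)$ pieces that the posterior learns from $O(\sqrt m\log m)$ samples, while Langevin dynamics run for polynomial time needs $m/\mathrm{polylog}(m)$ samples. Up to logarithms, this is what one hidden layer needs.

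## 1 Introduction

A popular account of generalization says that simple functions occupy a large volume in parameter space. Głuch and Urbanke (2023) turn this into a complexity measure. They show that it enters a PAC-Bayes bound and that, for one hidden layer, it counts the slope changes of the target. They also observe that three hidden layers reduce it for periodic functions.

Their link to training is that Langevin dynamics converges to the posterior. That fact comes with no useful rate. The posterior is far from log-concave, and general convergence bounds are exponential in the sample size. We ask whether the dynamics collects the promised gains in polynomial time.

The input space is $[0,1]$, the target is $g$, and the samples are
$$y_n=g(x_n)+\eta_n,\qquad \eta_n\sim\mathcal N(0,\sigma_e^2)\ \text{iid},\qquad n=1,\dots,N.$$
The letter $C$ denotes an absolute constant that may change from line to line. In statements about deep networks it may depend on the depth.

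### 1.1 Bayes Complexity and the PAC-Bayes Bound

A prior $P$ and a temperature $\sigma_y^2$ define the posterior
$$Q(\theta)\ \propto\ e^{-U(\theta)}\ \propto\ P(\theta)\exp\Big(-\frac1{2\sigma_y^2}\sum_n\big(y_n-f_\theta(x_n)\big)^2\Big).$$
For an input distribution $\mathcal D_x$, the sharp complexity and the clipped excess risk are
$$\chi^\#(g,\epsilon^2)=-\log P\{\theta:\mathbb E_x(f_\theta-g)^2\le\epsilon^2\},\qquad \mathcal R(f)=\mathbb E_x\min\{(f-g)^2,\,4\sigma_y^2\}.$$
We use the following standard form of the PAC-Bayes bound (see Zhang, 2006). Appendix A contains a proof.

**Lemma 1.** *If the $x_n$ are iid from $\mathcal D_x$ and $\sigma_y^2\ge2\sigma_e^2$, then for every $\epsilon>0$*
$$\mathbb E\int\mathcal R(f_\theta)\,dQ\le4\epsilon^2+\frac{8\sigma_y^2\,\chi^\#(g,\epsilon^2)}{N}.$$

### 1.2 Langevin Dynamics

Langevin dynamics is the diffusion $d\theta_s=-\nabla U(\theta_s)\,ds+\sqrt2\,dW_s$, reflected at the boundary of the parameter space. Its discretization is noisy gradient descent,
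$$\theta\leftarrow\theta-\gamma\nabla U(\theta)+\sqrt{2\gamma}\,\mathcal N(0,I),\tag{1}$$
again followed by reflection. The diffusion is reversible for $Q$, with Dirichlet form $\mathcal E(\phi)=\int|\nabla\phi|^2dQ$. A Poincaré inequality $\operatorname{Var}_Q\phi\le C_P\,\mathcal E(\phi)$ says that its spectral gap is at least $1/C_P$.

General bounds on $C_P$ are exponential in the dimension and the inverse temperature (Raginsky et al., 2017). The standard mean-field bounds are also exponential in the inverse temperature (Nitanda et al., 2022; Chizat, 2022).

Polynomial bounds are known under heavy overparametrization. Tiwary et al. (2026) prove functional inequalities for classifiers with smooth activations, with sufficient width $k\gg N^2$ for two layers. McDonald and Barron (2024) sample through a log-concave coupling when there are many parameters relative to the tempered sample size. Tsipory et al. (2026) prove convergence of the training loss at finite width, which is a different question from mixing. For discrete samplers that jump between models, rapid mixing has been proved by canonical paths (Yang et al., 2016; Kim and Ročková, 2023).

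On the negative side, Shamir (2018) and Malach and Shalev-Shwartz (2019) show that gradient methods fail on certain periodic and fractal targets. They rely on exponentially small gradients, caused by high dimension or by exponentially many oscillations. Our hard targets are univariate, and a shallow network learns them in polynomial time. The obstacle is a free energy barrier, as in Ben Arous et al. (2020) and Bandeira et al. (2023).

## 2 Models

### 2.1 A Single Hidden Layer

We use the network and the family of priors of Głuch and Urbanke:
$$f_\theta(x)=b+\sum_{i=1}^ku_iv_i\,[x-t_i]_+ .$$
The parameters are independent under $P$, with $u_i,v_i\sim\mathcal N(0,\sigma_w^2)$, $b\sim\mathcal N(0,\sigma_b^2)$, and $t_i$ uniform on $[0,M]$. We always assume $M\ge2$.

### 2.2 Several Hidden Layers

With $L$ hidden layers of width $k$, let
$$h^{(1)}_i=v_i[x-t^{(1)}_i]_+,\qquad h^{(j)}=[W^{(j)}h^{(j-1)}-t^{(j)}]_+,\qquad f_\theta=b+\langle u,h^{(L)}\rangle.$$
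All weights are $\mathcal N(0,\sigma_w^2)$, all thresholds are uniform on $[0,M]$, and $b\sim\mathcal N(0,\sigma_b^2)$. For $L=1$ this is the model above.

## 3 Bayes Complexity and Training Time

**Contribution.** Our main theorem is a spectral gap for the full posterior of the shallow network. To our knowledge it is the first polynomial gap for Langevin dynamics on a ReLU network whose width is within a constant factor of what the target requires.

**Theorem 2.** *Take one hidden layer, arbitrary inputs $x_1,\dots,x_N\in[0,1]$, and $0\le\sigma_e\le\sigma_y$. Let $B\ge10$ be an upper bound on $N,k,M,\sigma_w^{\pm1},\sigma_b^{\pm1},\sigma_y^{\pm1}$. Assume:*

- **(P)** *$\operatorname{Lip}(g)\le\sigma_w^2\log B$, $\ g(0)^2\le\sigma_b^2\log B$, and $k\le M\log B$.*
- **(W)** *$k\ge9c+60$, where some function $g_c$, affine on each of $c$ intervals that partition $[0,1]$, satisfies $\sum_n(g-g_c)^2(x_n)\le c\,\sigma_y^2\log B$.*

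*Then, with probability at least $1-1/B$ over the noise, every bounded Lipschitz $\phi$ satisfies*
$$\operatorname{Var}_Q\phi\le B^{C}\,\mathcal E(\phi).$$

**Corollary 3.** *Under these assumptions there is a step size $\gamma$ for which $B^C$ steps of (1), started from the prior, give a law within total variation $1/B$ of $Q$. This holds with probability at least $1-1/B$ over the noise.*

*Suppose also that the inputs are iid, that (W) holds for every choice of inputs, and that $\sigma_y^2\ge2\sigma_e^2$. Then the output $\hat f$ satisfies, for every $\epsilon>0$,*
$$\mathbb E\,\mathcal R(\hat f)\le4\epsilon^2+\frac{8\sigma_y^2\big(\chi^\#(g,\epsilon^2)+1\big)}N .$$

**Example 4 (Slope changes and variation).** If $g$ has $c$ linear pieces, then $9c+60$ neurons reach risk $C\sigma_y^2c\log B/N$ in polynomially many steps.

If $g'$ has bounded variation and the variances are constants, then $O(N^{1/5})$ neurons with $M=k$ reach risk $O(N^{-4/5}\log N)$. For evenly spread inputs this is the minimax rate up to the logarithm. Estimators that are linear in the labels cannot beat $N^{-3/4}$ on this class (Donoho and Johnstone, 1998).

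The corollary and the example are proved in Appendix A.

**Discussion of Assumptions.** Condition (W) always holds with $c=N$. For a piecewise linear target it asks for a width proportional to the limiting complexity of Głuch and Urbanke, which is $\Theta(c)$. Some excess width is necessary, as Example 12 shows.

Condition (P) can always be met by enlarging $B$. In general, therefore, the bound is a polynomial times
$$\exp\big(C(\operatorname{Lip}(g)/\sigma_w^2+g(0)^2/\sigma_b^2+k/M)\big).$$
For a fixed target, fixed prior variances and $M\ge k$, this factor is constant. For $\sigma_w^2=1/k$ it is $e^{O(k)}$, and we do not know whether that loss is real.

Taking $\sigma_e=0$ and letting $g$ interpolate the labels, the theorem also covers arbitrary data with distinct inputs at any temperature. The exponent $C$ is large, and we have not optimized it.

Our second theorem shows that the positive result does not extend to deep networks.

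**Theorem 5.** *Fix $L$. There are $\alpha,C>0$ depending only on $L$, and an absolute $r_0>0$, with the following property. Let $m\ge2$, let the inputs be iid uniform on $[0,1]$, and let*
$$k\le m^2,\qquad1\le\sigma_w\le m,\qquad\sigma_b\le m^{-2},\qquad M\ge k\sigma_w^L,\qquad\sigma_e=1,\qquad\sigma_y=2.$$
*Let $g:[0,1]\to[-1,1]$ have $\int g^2\ge1/4$ and integral zero on every interval $[i/m,(i+1)/m]$. Start Langevin dynamics from the prior. If $N\le m$ and*
$$T\le m^{-C}\exp\big((m/N)^\alpha\big),$$
*then $\mathbb E\,\mathcal R(f_{\theta_T})\ge r_0$.*

The condition on $M$ is the deep analogue of $M\ge k$. It keeps the typical number of nonzero neurons under the prior bounded.

Let $\tau_m(x)$ be the distance from $mx$ to the nearest even integer. Let $\psi$ linearly interpolate the values $0,1,-1,0$ at $0,\frac13,\frac23,1$. Then $\psi\circ\tau_m$ is periodic and has at most $3m$ linear pieces.

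**Corollary 6 (Periodic functions).** *Let $L\ge3$ and $j=\lceil L/2\rceil$, and let $m$ be a large $j$-th power. In the setting of Theorem 5 take $g=\psi\circ\tau_m$, $k=m^2$, $\sigma_w^2=m$, $\sigma_b=m^{-2}$ and $M=k\sigma_w^L$.*

1. *The posterior has expected risk at most $4/m+Cm^{1/j}\log m/N$.*
2. *Langevin dynamics run for time $m^{O(1)}$ has expected risk at least $r_0$ unless $N\ge m/(\log m)^C$.*
3. *With one hidden layer and the same hyperparameters, (1) reaches expected risk $Cm\log(mN)/N$ in $(mN)^C$ steps.*

**Main message.** Bayes complexity predicts two gains: networks over linear schemes, and deep networks over shallow ones on periodic functions. Langevin dynamics realizes the first in polynomial time. In the setting of Corollary 6 it realizes the second only up to logarithmic factors beyond the shallow sample size, however many layers are added.

## 4 Why Shallow Nets Mix Fast

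We use canonical paths with an encoding, following Jerrum and Sinclair (1989). Two posterior samples trade neurons in the order of their knots until they have changed places. Sweeping through a one-dimensional system in this way is the cut-width argument of Berger et al. (2005).

Three difficulties are specific to networks:

- Every neuron may be in use, which leaves no room for a trade (Lemma 8).
- A neuron affects all data to its right, so the cut must be patched. Both networks must also keep exactly $k$ neurons (Lemma 11).
- The patch has tiny prior probability when a network is steep (Lemma 10).

The lemmas of this section are proved in Appendix B.

### 4.1 Noise and Tails

Slot $i$ holds the neuron $\theta_i=(u_i,v_i,t_i)$, with *knot* $t_i$ and *coefficient* $a_i=u_iv_i$. The neuron is *live* if $t_i<1$ and *dead* otherwise. It is *idle* if it equals $(0,0,M)$. Put
$$\operatorname{cost}(\theta_i)=\frac{u_i^2+v_i^2}{2\sigma_w^2}\ge\frac{|a_i|}{\sigma_w^2}.$$
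Equality holds if $|u_i|=|v_i|$, and we then call the neuron *balanced*. Since $b=f_\theta(0)$,
$$U(\theta)=\sum_i\operatorname{cost}(\theta_i)+\mathcal L(f_\theta),\qquad\mathcal L(f)=\frac{f(0)^2}{2\sigma_b^2}+\sum_n\frac{(y_n-f(x_n))^2}{2\sigma_y^2}.$$

The noise enters through
$$\nu(h)=\frac1{2\sigma_y^2}\sum_n\big(2\eta_nh(x_n)-h(x_n)^2\big).$$
Since $\sigma_e\le\sigma_y$, we have $\mathbb Ee^{\nu(h)}\le1$ for each fixed $h$. If $\tilde f$ lies pointwise between $f$ and $g$, then $(\tilde f-g)^2\le(f-g)^2-(f-\tilde f)^2$. Together with (P) this gives
$$\mathcal L(\tilde f)\le\mathcal L(f)+\nu(f-\tilde f)+\log B.\tag{2}$$

With probability at least $1-1/(2B)$,
$$\max_n(|y_n|+|\eta_n|)\le B^C,\qquad\nu(h)\le C\log B\ \text{ for all piecewise linear $h$ with at most 100 knots}.\tag{3}$$
Indeed, the vectors $(h(x_n))_n$ lie in at most $(N+1)^{100}$ subspaces of dimension at most $202$. On a subspace with projection $\Pi$, the maximum of $\nu$ is $\|\Pi\eta\|^2/(2\sigma_y^2)$. A union bound gives (3), which we assume from now on.

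Write $w=(b,u,v)$. The next lemma is a Lyapunov estimate in the style of Bakry et al. (2008).

**Lemma 7 (Tails).** *There is $R\in[B^2,B^C]$ such that every bounded Lipschitz $\phi$ satisfies*
$$\int_{\|w\|>R}\phi^2\,dQ\le\frac1{100}\Big(\int\phi^2dQ+\mathcal E(\phi)\Big).$$

We call $\{\|w\|\le R\}$ the *core*.

### 4.2 Spare Neurons and Local Moves

**Lemma 8 (Spare neurons).** *There is an absolute $C_1$ such that almost every $\theta$ is joined to a network $\theta^\circ$ by a continuous path with the following properties. It moves at most 50 neurons, does not increase $\|w\|$, and keeps $U\le U(\theta)+C_1\log B$. The network $\theta^\circ$ has at least ten idle neurons, and its live neurons have distinct knots.*

This is the only place where (W) is used. We *reserve* ten idle slots of $\theta^\circ$. Four will hold patches and six will stay idle.

Choose $R'\in[2R,3R]$ to be a multiple of $M$, and call $\{\|w\|_\infty\le R'\}$ the *box*. There $U$ is $B^C$-Lipschitz. Partition the box into equal cubes of side $B^{-C}$, with the same grid for every neuron. Take them small enough that $U$ varies by at most $1$ on the union of any two cubes that touch.

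Two cubes are *near* if they agree except in the bias and in at most 100 slots. Two networks are near if their cubes are. Each cube is near at most $B^C$ others.

A *local move* is a continuous path in the box that moves only the bias and at most 100 neurons, and along which $U$ exceeds its initial value by at most $C_1\log B$. Let $\bar\phi(\theta)$ be the Lebesgue average of $\phi$ over the cube of $\theta$. Let $\Gamma(\theta)$ be the largest squared change of $\bar\phi$ between the ends of a local move that starts in that cube. For a function $H$ on the box, let $H^*(\theta)$ be its supremum over the networks near $\theta$.

**Lemma 9 (Cubes).** *With all integrals on the left taken over the box,*
$$\int\bar\phi^2dQ\le e\int\phi^2dQ,\qquad\int(\phi-\bar\phi)^2dQ+\int\Gamma\,dQ\le B^C\mathcal E(\phi).$$
*If $F\ge0$ is constant on cubes, then*
$$\int(FQ)^*\,d\theta\le B^C\int F\,dQ.\tag{4}$$

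Call two networks in the box *adjacent* if, after relabelling, they share six idle slots and differ only in the bias and in at most six other slots.

Adjacent networks are joined, up to relabelling, by a simple path. Scale the weights of the old neurons by $\sqrt{1-s}$. Place the new neurons in the idle slots with weights scaled by $\sqrt s$, and interpolate the bias linearly. The knot of a neuron with zero weights can be moved freely before and after. Both $f$ and the total cost are affine in $s$, so $U$ is convex in $s$. Hence this path is a local move when it starts at the end with the larger $U$. This use of spare neurons is familiar from mode connectivity (Kuditipudi et al., 2019).

A *chain* is a sequence of networks in which consecutive members are adjacent. If $\phi$ is symmetric under relabelling, so are $\bar\phi$ and $\Gamma$. Cauchy–Schwarz then gives, for every chain $\xi_0,\dots,\xi_p$,
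$$\big(\bar\phi(\xi_0)-\bar\phi(\xi_p)\big)^2\le2p\sum_{j=0}^p\Gamma(\xi_j).\tag{5}$$

### 4.3 Flattening and Exchanging

A random network $\xi$ in the box, defined on an event $A$, has *load* $K$ if
$$\mathbb E[F(\xi);A]\le K\int F\,dQ$$
for every $F\ge0$ that is constant on cubes. Here the data are fixed. For example, let $\theta\sim Q$ and let $A$ be the event that $\theta$ is in the core. Then $\theta^\circ$ has load $B^C$, by Lemma 8 and (4). We pad random chains to a fixed length by repeating the last member.

Let $\delta=C_2\sigma_w^2\log B$. Call $\theta$ in the core *steep* if $\operatorname{Lip}(f_{\theta^\circ})>\sigma_w^2\log B+\delta$ on $[0,1]$, and *flat* otherwise.

**Lemma 10 (Flattening).** *There is an absolute $C_2$ such that the following holds outside a further noise event of probability $1/(2B)$. Let $\theta\sim Q$. On the event that $\theta$ is steep, there is a random chain of length at most $B^C$ that starts at $\theta^\circ$. Each member has load $B^C$, and the last has load $1/100$.*

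**Lemma 11 (Exchange).** *Let $\theta,\tilde\theta\sim Q$ be independent. On the event that both are flat, there is a chain of length at most $B^C$ from $\theta^\circ$ to a relabelling of $\tilde\theta^\circ$. Each member has load $B^C$.*

### 4.4 Proof of Theorem 2

First let $\phi$ be symmetric. Lemma 7 with $\phi=1$ and Lemma 10 with $F=1$ give $Q(\text{flat})\ge0.98$. Subtract a constant from $\phi$ so that $\int_{\rm flat}\bar\phi\,dQ=0$.

The path from $\theta$ to $\theta^\circ$ is a local move. So Lemma 11, (5) and Lemma 9 give
$$2Q(\text{flat})\int_{\rm flat}\bar\phi^2dQ=\iint_{\text{both flat}}\big(\bar\phi(\theta)-\bar\phi(\tilde\theta)\big)^2dQ\,dQ\le B^C\int\Gamma\,dQ\le B^C\mathcal E(\phi).$$

For steep $\theta$, let $\xi$ be the last member of its chain. Then $\bar\phi(\theta)^2\le2\bar\phi(\xi)^2+2(\bar\phi(\theta)-\bar\phi(\xi))^2$. Lemma 10, (5) and Lemma 9 give
$$\int_{\rm steep}\bar\phi^2dQ\le\frac{2e}{100}\int\phi^2dQ+B^C\mathcal E(\phi).$$

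On the core use $\phi^2\le2\bar\phi^2+2(\phi-\bar\phi)^2$, and outside it use Lemma 7. We obtain
$$\int\phi^2dQ\le\frac{1+4e}{100}\int\phi^2dQ+B^C\mathcal E(\phi).$$
This proves the theorem for symmetric $\phi$.

A general $\phi$ is the sum of its average over relabellings and a function whose average over relabellings is zero. Each part has Dirichlet form at most $4\mathcal E(\phi)$. It remains to treat $\phi$ of the second kind. Then $\bar\phi$ also averages to zero over relabellings.

For almost every $\theta$ in the core, transposing two slots is a local move. Go to $\theta^\circ$, exchange the two neurons through an idle slot by three transfers as in Section 4.2, and return along the transposed path. Every permutation $\pi$ is a product of at most $k$ transpositions, each of which preserves $Q$ and the core. Hence
$$\int_{\rm core}\bar\phi^2dQ\le\frac1{k!}\sum_\pi\int_{\rm core}\big(\bar\phi(\theta)-\bar\phi(\pi\theta)\big)^2dQ\le k^2\int\Gamma\,dQ.$$
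Lemmas 7 and 9 now give $\int\phi^2dQ\le B^C\mathcal E(\phi)$. ∎

**Example 12 (The exact width is not enough).** Let $k\ge2$, $\sigma_w=\sigma_b=1$, $M=k$, and
$$g(x)=\frac1k\sum_{i=1}^k\Big[x-\frac i{k+1}\Big]_+.$$
Take noiseless samples at all multiples of $1/(4k+4)$.

Suppose $|t_1-t_2|<1/(2k+2)$. Then one of the $k$ open intervals of radius $1/(4k+4)$ around the knots of $g$ contains no $t_i$. So $f_\theta$ is affine there and misses a sample by at least $1/(Ck^2)$. The normalizing constant of the posterior is at least $B^{-Ck}$, so this event has posterior mass at most $B^{Ck}\exp(-1/(Ck^4\sigma_y^2))$.

Now test with $(2k+2)(t_1-t_2)$ clipped to $[-1,1]$, which has mean zero by symmetry. The spectral gap is exponentially small in $1/\sigma_y^2$ as $\sigma_y\to0$.

## 5 Why Deep Nets Mix Slowly

A function needs about $m/N$ linear pieces before the data favor it over a constant. The prior probability of that many pieces is stretched-exponentially small. The dynamics has to pay this cost before it gains anything.

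### 5.1 Proof of Theorem 5

The likelihood ratio of $f_\theta$ against the zero function is
$$\Lambda(\theta)=\exp\sum_n\big(y_nf_\theta(x_n)/4-f_\theta(x_n)^2/8\big),$$
and $Q\propto\Lambda P$. Averaging over the sample gives $\mathbb E\Lambda(\theta)=\Psi(f_\theta)^N$, where
$$\Psi(f)=\int_0^1K(g(x),f(x))\,dx,\qquad K(a,s)=e^{as/4-3s^2/32}.$$

**Few pieces gain little.** Fix a constant $s$. By Hoeffding's lemma, the average of $K(g(x),s)$ over each interval $[i/m,(i+1)/m]$ is at most $e^{-s^2/16}\le1$. The function $\kappa(s)=\max_{|a|\le1}|\partial_sK(a,s)|$ is integrable. On each interval, compare $f$ with its value at the left endpoint. If $f$ is continuous with $p$ linear pieces, this gives
$$\Psi(f)\le1+\frac1m\int_0^1\kappa(f)\,|f'|\,dx\le1+\frac{Cp}m.\tag{6}$$

**Many pieces are unlikely.** Let $s\ge3$ and define $\rho_j=s^{j+2}\rho_1\cdots\rho_{j-1}$. The number of thresholds in layer $j$ below $(s\sigma_w)^j\rho_1\cdots\rho_{j-1}$ is binomial, with mean at most $\rho_j/s^2$. It exceeds $\rho_j$ with probability at most $(e/s^2)^{\rho_j}\le e^{-s^2}$.

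So, except with probability $m^Ce^{-s^2/2}$, no layer exceeds this count and all weights have size at most $s\sigma_w$. By induction on $j$, layer $j$ then has at most $\rho_j$ neurons that are not identically zero. Their outputs have size at most $(s\sigma_w)^j\rho_1\cdots\rho_{j-1}$.

Each nonzero neuron adds at most one knot to each piece formed by the earlier layers. Hence $f_\theta$ has at most $\prod_j(\rho_j+1)<s^{1/\alpha}$ pieces, for some $\alpha=\alpha(L)>0$. It follows that
$$P(f_\theta\text{ has at least }p\text{ pieces})\le m^C\exp(-p^{2\alpha}/2).\tag{7}$$

**The barrier.** Let $\phi(\theta)$ be $2-100N(\Psi(f_\theta)-1)$, clipped to $[0,1]$. Its gradient vanishes almost everywhere outside the shell
$$\frac1{100N}\le\Psi(f_\theta)-1\le\frac2{100N}.$$
On this shell $\mathbb E\Lambda\le2$, and by (6) the network has at least $m/(CN)$ pieces. Also $|\nabla\phi|\le m^C(1+\|w\|)^L$, where $w$ collects the weights, so $\int|\nabla\phi|^4dP\le m^C$. Cauchy–Schwarz and (7) give
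$$\mathbb E\int|\nabla\phi|^2\Lambda\,dP\le m^C\exp\big(-(m/N)^\alpha\big).\tag{8}$$

**The dynamics stays behind it.** Let $A$ be the event that $|b|\le\sigma_b$ and all first-layer thresholds are at least $1$. Then $P(A)\ge\frac23(1-1/M)^k\ge\frac16$. On $A$ the network is the constant $b$, so $\phi=1$. With probability at least $1/2$ the sample has $\sum_n|y_n|\le4m$, and then $\Lambda\ge1/2$ on $A$.

Put $\phi_T(\theta)=\mathbb E[\phi(\theta_T)\mid\theta_0=\theta]$, with the sample fixed. The spectral theorem and $(1-e^{-x})^2\le x$ give $\int(\phi-\phi_T)^2dQ\le T\mathcal E(\phi)$. So, for the samples just described,
$$\int_A(1-\phi_T)^2dP\le2T\int|\nabla\phi|^2\Lambda\,dP.$$
By (8), the right side has expectation at most $10^{-3}$ for $T$ as in the theorem. Therefore $\mathbb E\phi(\theta_T)\ge\frac1{12}-\sqrt{10^{-3}}>\frac1{20}$.

Finally, $\phi(\theta)>0$ implies $\Psi(f_\theta)\le1.02$, whereas $\Psi(g)=\int e^{5g^2/32}\ge1.039$. For $|a|\le1$ the function $K(a,\cdot)$ is uniformly bounded and Lipschitz, so $|\Psi(f)-\Psi(g)|\le C\sqrt{\mathcal R(f)}$. Thus $\mathcal R(f_\theta)$ is at least an absolute constant whenever $\phi(\theta)>0$. ∎

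### 5.2 Proof of Corollary 6

Write $m=r^j$, so that $\tau_m$ is the $j$-fold composition of $\tau_r$. We use the compositional construction of Telgarsky (2016), with the one-neuron bottlenecks of Głuch and Urbanke.

Alternate layers that use at most $3r$ neurons with layers that use one. Each such pair computes $\tau_r$. The last wide layer and the output compute $\psi\circ\tau_r$. If $L$ is even, the first layer only passes on $x$.

This fixes $O(r)$ parameters. The weights have size at most $12r\le12\sigma_w$, and the thresholds lie in $[0,1]$. With prior probability at least $m^{-Cr}$ they are all within $m^{-C}$ of their values. The subnetwork is then uniformly within $m^{-1/2}$ of $g$, and its neurons have outputs of size at most $2$.

Require each unused threshold to exceed $1$ in the first layer. In later layers, require it to exceed twice the sum of the absolute weights arriving from used neurons. Then all unused neurons vanish. These events are independent of each other and of the used parameters, and each fails with probability at most $6r\sigma_w/M\le1/k$. So they all hold with probability at least $4^{-L}$.

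Hence $\chi^\#(g,1/m)\le Cr\log m$, and Lemma 1 gives the first claim. The second is Theorem 5, since $\int\psi=0$ and $\int\psi^2=1/3$. The third is Example 4, with $c=3m$ and $\operatorname{Lip}(g)=6m$. ∎

### 5.3 Summary

For one hidden layer, the complexity of the target controls both the sample size and the width at which Langevin dynamics is fast. For deep networks, low complexity does not guarantee that the dynamics finds the target.

Theorem 5 concerns the diffusion at a fixed temperature at which the posterior generalizes. It does not cover colder dynamics or other algorithms. Theorem 2 relies on the ordering of the knots, and so on the input being one-dimensional.

## Appendix A. Generalization in polynomial time

**Proof of Lemma 1.** Write $\nu_\theta=\nu(f_\theta-g)$, so that $Q\propto e^{\nu_\theta}P$. From $\sigma_y^2\ge2\sigma_e^2$ and $e^{-s}\le1-\frac12\min(s,1)$ we get
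$$\mathbb Ee^{\nu_\theta}\le\Big(\mathbb E_xe^{-(f_\theta-g)^2/4\sigma_y^2}\Big)^N\le e^{-N\mathcal R(f_\theta)/8\sigma_y^2}.$$
By Jensen's inequality,
$$\frac N{8\sigma_y^2}\int\mathcal R\,dQ\le\log\int e^{N\mathcal R/8\sigma_y^2+\nu_\theta}dP-\log\int e^{\nu_\theta}dP.$$
The first term has expectation at most zero. In the second, restrict the integral to the set that defines $\chi^\#$ and apply Jensen's inequality again. Its expectation is at most $\chi^\#(g,\epsilon^2)+N\epsilon^2/(2\sigma_y^2)$. ∎

**Proof of Corollary 3.** The prior gives mass at most $3/B^3$ to $\{\|w\|>B^3\}$. Conditioned on the complement, it has density at most $e^{B^C}$ with respect to $Q$, by (3). Theorem 2 therefore puts the diffusion within total variation $1/(2B)$ of $Q$ at a time $T=B^C$.

To compare with (1), extend $U$ to all real $t_i$ by reflection at $0$ and $M$. Both processes can then be run in $\mathbb R^{3k+1}$ and folded back at the end.

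By Itô's formula and (9) below, $b^2+\frac12\|(u,v)\|^2$ has drift at most $B^C$. The drift of each $t_i$ is at most $B^C$ while $\|w\|\le B^C$. So the exit time $\tau$ of the diffusion from a suitable ball of radius $B^C$ exceeds $T$ with probability at least $1-B^{-2}$.

In this ball $|\nabla U|\le B^C$. Moreover, $\nabla U$ is $B^C$-Lipschitz on any segment along which no $t_i$ meets a reflected copy of $0,M,x_1,\dots,x_N$. There are at most $B^C$ such points in range.

By Tanaka's formula, the expected local time of $t_i$ at any level up to $T\wedge\tau$ is at most $B^C$. So the expected time during which some knot is within $\gamma^{1/3}$ of one of these points is at most $B^C\gamma^{1/3}$. By Chebyshev's inequality, an increment of the stopped diffusion over time at most $\gamma$ exceeds $\gamma^{1/3}$ with probability at most $B^C\gamma^{1/3}$. Hence
$$\mathbb E\int_0^{T\wedge\tau}\big|\nabla U(\theta_s)-\nabla U(\theta_{\gamma\lfloor s/\gamma\rfloor})\big|^2ds\le B^C\gamma^{1/3}.$$
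By Girsanov's theorem, this bounds the divergence of the stopped diffusion from the stopped continuous interpolation of (1). Pinsker's inequality gives the first claim for a suitable $\gamma=B^{-C}$.

The second claim follows from Lemma 1, because $\mathcal R\le4\sigma_y^2$ and $B\ge N$. ∎

**Details for Example 4.** Let $g_c$ be a linear interpolant of $g$ with $c$ pieces and $\|g-g_c\|_\infty^2\le c\sigma_y^2/N$. Then (W) holds for all inputs once $k\ge9c+60$.

By (P), $g_c$ is represented by $c$ balanced neurons of cost at most $2\log B$ each. Put $c$ neurons and the bias within $B^{-C}$ of this representation, and let the others be dead. This event has prior probability at least $B^{-Cc}(1-1/M)^k\ge B^{-Cc-2}$. So $\chi^\#(g,4c\sigma_y^2/N)\le Cc\log B$, and Corollary 3 gives risk at most $C\sigma_y^2c\log B/N$.

If $g'$ has variation $V$, choose $c$ intervals of length $O(1/c)$, inside each of which $g'$ varies by $O(V/c)$. The interpolation error is $O(V/c^2)$. So $c=\lceil C(V^2N/\sigma_y^2)^{1/5}\rceil$ suffices.

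## Appendix B. Omitted proofs

All choices below are made by a fixed measurable rule.

### Proof of Lemma 7

Let $X$ be the vector field $(2b,u,v)$, with zero $t$-components. Then $X\cdot\nabla f_\theta(x)=2f_\theta(x)$. Since $(f-y)f\ge-y^2/4$,
$$X\cdot\nabla U\ge\|w\|^2/B^2-B^C.\tag{9}$$
Integration by parts gives
$$\int\phi^2\,X\cdot\nabla U\,dQ=\int\big((2k+2)\phi^2+2\phi\,X\cdot\nabla\phi\big)dQ.$$
Also $2|\phi\,X\cdot\nabla\phi|\le\|w\|^2\phi^2/(2B^2)+8B^2|\nabla\phi|^2$. Hence $\int\|w\|^2\phi^2dQ\le B^C\big(\int\phi^2dQ+\mathcal E(\phi)\big)$, and the lemma follows. ∎

### Proof of Lemma 8

We may assume that the knots of $\theta$ are distinct and its coefficients are nonzero. If ten neurons are dead, shrink their weights to zero and move their knots to $M$.

Otherwise at least $k-9$ neurons are live. Within each of the $c$ intervals of (W), group consecutive live knots into disjoint *windows* of five. This gives at least $(k-9-4c)/5\ge c+10$ windows. Choose ten whose spans each contribute at most $\sigma_y^2\log B$ to the sum in (W). We free a neuron in each.

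**Turning a segment.** Fix a window. Balance its five neurons without changing their coefficients, and keep them balanced from now on. Let $s_1,\dots,s_4$ be the slopes of $D=f_\theta-g_c$ on the four segments between the knots. The three inner coefficients are $s_2-s_1$, $s_3-s_2$ and $s_4-s_3$.

To *turn* the second or third segment, let $z$ be a point of it where $|D|$ is smallest. Rotate its line about $(z,D(z))$, moving the slope toward zero but not past it. Its end knots slide along the lines of the neighboring segments. Nothing changes outside the window.

Turning keeps $D$ between its old value and zero. To see this, suppose the slope is positive. If $z$ is the right endpoint, nothing changes to the right of $z$. Otherwise $D(z)\ge0$. From $z$ to the end of the next segment, $D$ is the minimum or the maximum of the turned line and the next line. There the turned line is lowered but stays at least $D(z)$. So $D$ decreases, and it is nonnegative wherever it has changed. The left side and the case of negative slope are symmetric.

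**Freeing a neuron.** If $s_2s_3>0$, turn the steeper of the two segments until $s_2=s_3$. Otherwise turn both to slope zero, one after the other. In either case $|s_3-s_2|$ decreases to zero. At each moment only one other coefficient changes, and at the same rate. So $\sum|a_i|$ does not increase.

Stop as soon as an inner coefficient vanishes or two knots meet. The path is continuous up to and including this time. Indeed, an end knot at distance $d$ from $z$ moves to distance $da/a'$ when its coefficient changes from $a$ to $a'$. If $a'\to0$, then either $d=0$ or the knot meets the next knot first.

If knots have met, merge them by transferring their coefficients linearly to one of them. This preserves the function and does not increase $\sum|a_i|$. At least one neuron now has zero weights. Move all such neurons to $M$.

**The loss.** At any time, the current function $\tilde f$ lies between $f=f_\theta$ and $g_c$ on the ten windows and equals $f$ elsewhere. The bias is unchanged, and $h=f-\tilde f$ has at most 100 knots. At a sample in a window,
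$$(y-\tilde f)^2-(y-f)^2\le-h^2+2(\eta+g-g_c)h\le2\eta h-h^2/2+2(g-g_c)^2.$$
Hence $\mathcal L(\tilde f)-\mathcal L(f)\le2\nu(h/2)+10\log B\le C_1\log B$, by (3). ∎

### Proof of Lemma 9

The density of $Q$ varies by a factor of at most $e$ on a cube. Jensen's inequality gives the bound on $\int\bar\phi^2dQ$. The Poincaré inequality of a cube gives the bound on $\int(\phi-\bar\phi)^2dQ$. For (4), bound $(FQ)^*$ by $e$ times the sum of the averages of $FQ$ over the near cubes, and integrate.

The bound on $\Gamma$ is the path argument of Holley, Kusuoka and Stroock (1989), applied in a bounded number of coordinates. If cubes $Z',Z''$ share a face, integrating along the normal direction gives
$$Q(Z')\big(\bar\phi(Z')-\bar\phi(Z'')\big)^2\le e\int_{Z'\cup Z''}|\nabla\phi|^2dQ.$$

Consider a local move that starts in a cube $Z$. It meets at most $B^C$ cubes. Each is near $Z$ and has mass at least $B^{-C}Q(Z)$. The first and last are joined by a sequence of these cubes in which consecutive ones touch. Changing one coordinate at a time refines this to a sequence in which consecutive cubes share a face, with bounds of the same form. By Cauchy–Schwarz,
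$$Q(Z)\Gamma(Z)\le B^C\sum_{Z'\text{ near }Z}\int_{Z'}|\nabla\phi|^2dQ.$$
Summing over $Z$ finishes the proof. ∎

### Proof of Lemma 10

Until the last paragraph, no constant depends on $C_2$. Let $f=f_{\theta^\circ}$ and $S=\operatorname{Lip}(f)$, so that $S-\delta>\operatorname{Lip}(g)$. We assume that the slope $+S$ is attained. Otherwise apply the construction to $-f$ and $-g$.

**A line between $f$ and $g$.** Take a maximal interval $J_0\subseteq[0,1]$ that contains a piece of slope $S$ and on which all slopes are at least $S-\delta$. The function $f-g$ is strictly increasing there. Let $z$ minimize $|f-g|$ on $J_0$, and put
$$\ell(x)=f(z)+(S-\delta)(x-z),\qquad D=f-\ell.$$
Then $D'\le\delta$ throughout $[0,1]$. Let $[l^*,r^*]\subseteq[0,1]$ be maximal subject to $D\le0$ on $[l^*,z]$ and $D\ge0$ on $[z,r^*]$. It contains $J_0$.

If $r^*>z$, then $z$ is not the right endpoint of $J_0$. So $f(z)\ge g(z)$, and $g\le\ell\le f$ on $[z,r^*]$. The left side is symmetric. Thus $\ell$ lies between $f$ and $g$ on $[l^*,r^*]$.

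**The chain.** Let $J=[l,r]$ be a nondegenerate interval with $z\in J\subseteq[l^*,r^*]$. Define $f_J=f$ off $J$, and on $J$ let
$$f_J(x)=\ell(x)+[D(r)-\delta(r-x)]_+-[-D(l)-\delta(x-l)]_+ .$$
Since $D'\le\delta$, the two brackets are at most $[D(x)]_+$ and $[-D(x)]_+$ respectively. So $f_J$ is continuous and lies between $f$ and $g$.

To realize $f_J$, *delete* each live neuron with $t_i\in J$ by replacing it with a dead neuron $\omega_i$. The $\omega_i$ are drawn once, independently and uniformly from $\Omega=[-\sigma_w,\sigma_w]^2\times[1,M]$. Put
$$s_-=\sum_{t_i<l}a_i,\qquad s_+=\sum_{t_i\le r}a_i,$$
summing over the live neurons of $\theta^\circ$. Then $|s_\pm|\le S$. Use four reserved slots for balanced patch neurons with coefficients $S-s_-$, $-\delta$, $\delta$ and $s_+-S$.

Start at $\theta^\circ$, and let $J$ grow to $[l^*,r^*]$, taking in at most one knot per step. In a final step pass to the function that equals $\ell$ on $[l^*,r^*]$ and $f$ elsewhere. It needs a patch with coefficient $S-\delta-s_-$ at $l^*$. If $r^*<1$, it also needs one with coefficient $s_+-(S-\delta)$ at $r^*$. If $l^*=0$, the bias becomes $\ell(0)$.

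The first of these coefficients is nonnegative, by maximality of the interval or because $s_-=0$ when $l^*=0$. The second is nonpositive, by maximality. We obtain a chain of length at most $k+3$. It lies in the box, since $\delta<S\le R^2/2$.

**The cost of the patches.** Let $W$ be the sum of the absolute patch coefficients. Let $d_i$ be the distance from $t_i$ to $\{l,r\}$. Sums in this step run over the deleted neurons. Since $D(l)\le0\le D(r)$, the mean slope of $f$ on $J$ is at least $S-\delta$. That mean slope equals
$$s_-+\sum a_i\frac{r-t_i}{r-l}=s_+-\sum a_i\frac{t_i-l}{r-l}.$$
As $r-l\le1$, this gives
$$S-\delta-s_-\le\sum[a_i]_+(1-d_i),\qquad S-\delta-s_+\le\sum[-a_i]_+(1-d_i).$$
So $W\le4\delta+\sum|a_i|(1-d_i)$ for each $f_J$, and $W\le\sum|a_i|(1-d_i)$ for the final network.

The slope $S$ is attained inside $[l^*,r^*]$. For the final network we therefore also have $S-s_-\le\sum[a_i]_+$ and $S-s_+\le\sum[-a_i]_+$, which give $W\le\sum|a_i|-\delta$. Averaging its two bounds, we get in all cases
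$$W\le\kappa+\sum|a_i|(1-d_i/2),\tag{10}$$
where $\kappa=-\delta/2$ for the final network and $\kappa=4\delta$ for the others.

**The load.** Let $\xi$ be a member of the chain other than $\theta^\circ$. Let $I$ be the set of its deleted slots in which $\theta^\circ_i=\theta_i$. At most 50 deleted slots are outside $I$, and for those we use $\operatorname{cost}(\theta_i^\circ)\ge|a_i|/\sigma_w^2$. Also $\operatorname{cost}(\omega_i)\le1$. Lemma 8, (2) and (10) give
$$U(\xi)\le U(\theta)+C\log B+\frac\kappa{\sigma_w^2}+\Big\{\nu(h)+\sum_{i\in I}\Big(1-\operatorname{cost}(\theta_i)+\frac{|a_i|(1-d_i/2)}{\sigma_w^2}\Big)\Big\}.\tag{11}$$
Here $h=f-f_\xi=h_0+\sum_{i\in I}a_i[x-t_i]_+$. The function $h_0$ is a constant plus at most 54 ReLU terms, with knots in $[0,1]$ and all coefficients bounded by $B^C$.

Let $G_I(\theta_I)$ be the supremum of the exponential of the braces, over all such $h_0$ and all $l,r\in[0,1]$. Put
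$$Y=\sum_{I\subseteq\{1,\dots,k\}}|\Omega|^{-|I|}\int G_I(\theta_I)\,d\theta_I,$$
where each integral runs over live neurons in the box. The only randomness in $Y$ is the noise, and $Y$ does not depend on $\delta$.

Let $\zeta$ be $\theta$ with $\theta_I$ replaced by $\omega_I$. Then $\xi$ is near $\zeta$, and (11) gives
$$F(\xi)\,Q(\theta)\le B^Ce^{\kappa/\sigma_w^2}\,G_I(\theta_I)\,(FQ)^*(\zeta).$$
For fixed $I$, the variables $(\theta,\omega_I)$ are a rearrangement of $(\zeta,\theta_I)$. Integrating, summing over $I$ and using (4), we find that every member has load $B^Ce^{4\delta/\sigma_w^2}Y$. The final one has load $B^Ce^{-\delta/(2\sigma_w^2)}Y$.

It remains to bound $Y$. Under (3), the expression in braces is $B^C$-Lipschitz in the at most 111 parameters of $(h_0,l,r)$. So $G_I$ is at most $e$ times a sum over a fixed net of $B^C$ values of these parameters. At each point of the net $\mathbb Ee^{\nu(h)}\le1$. For $0\le s<1$ we have the Gaussian integral bound
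$$\iint\exp\Big(-\frac{u^2+v^2-2s|uv|}{2\sigma_w^2}\Big)du\,dv\le\frac{4\pi\sigma_w^2}{\sqrt{1-s^2}}\le\frac{4\pi\sigma_w^2}{\sqrt{1-s}}.$$
We apply it with $1-s=d_i/2$. The resulting singularity is integrable in the knot: $\int_0^1(d_i/2)^{-1/2}dt_i\le8$. Since $|\Omega|=4\sigma_w^2(M-1)$, each $i\in I$ contributes a factor of at most $C/M$. By (P),
$$\mathbb E[Y;\ (3)\text{ holds}]\le B^C(1+C/M)^k\le B^C.$$

By Markov's inequality, $Y\le B^C$ outside an event of probability $1/(2B)$. The final network then has load $B^{C-C_2/2}$, which is at most $1/100$ for a large absolute $C_2$. The other members have load $B^{C+4C_2}$. ∎

### Proof of Lemma 11

Pool the $K=2k-20$ unreserved neurons of $\theta^\circ$ and $\tilde\theta^\circ$. Order them by their knots $t_{(1)}\le\dots\le t_{(K)}$, and read the indices modulo $K$. An *arc* is a set of indices $(i,j]$ with $i\le j\le i+K$. Call it *fair* if it contains equally many neurons from the two networks.

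**Fair arcs.** We claim that there is a sequence of at most $(K+1)^2$ fair arcs, from an empty arc to a full one, in which each endpoint moves by one at each step. This is the mountain climbing theorem (Goodman, Pach and Yap, 1989). We recall its proof.

Let $X$ be the $K$-periodic walk that steps up at the neurons of $\tilde\theta^\circ$ and down at those of $\theta^\circ$. Let $j_0$ be a global minimum of $X$ and $j_1\in(j_0,j_0+K)$ a global maximum. Form the graph on the pairs $(i,j)$ with $j_0\le i\le j_1\le j\le j_0+K$ and $X_i=X_j$. Join two pairs if both coordinates differ by exactly one.

If both coordinates are interior to their ranges, the degree is $0$, $2$ or $4$. If exactly one is an endpoint, the height is extremal and the degree is $2$. The remaining vertices are $(j_1,j_1)$ and $(j_0,j_0+K)$, and they have degree $1$. As the only vertices of odd degree, they lie in the same component. This proves the claim.

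**Patches.** Let $f=f_{\theta^\circ}$, $\tilde f=f_{\tilde\theta^\circ}$, and
$$D=\tilde f-f=D(0)+\sum_{j=1}^K\beta_j[x-t_{(j)}]_+ .$$
Here $\beta_j$ is the coefficient of neuron $j$, negated if it belongs to $\theta^\circ$. Put $S=\operatorname{Lip}(f)+\operatorname{Lip}(\tilde f)+\sigma_w^2$. Both networks are flat, so $S\le C\sigma_w^2\log B$.

Set $D_0=0$ and $D_K=D$. For $0<j<K$, write $t=t_{(j)}$ and define on $[0,1]$
$$D_j(x)=\begin{cases}D(x),&x\le t,\\ \operatorname{sgn}(D(t))\,\big[\,|D(t)|-S(x-t)\big]_+,&x>t.\end{cases}$$
Since $D$ is $S$-Lipschitz, $D_j=\alpha_jD$ for functions with $0=\alpha_0\le\alpha_1\le\dots\le\alpha_K=1$ pointwise.

The function $D_j$ equals $\sum_{i\le j}\beta_i[x-t_{(i)}]_+$ plus a constant and at most two ReLU terms with coefficients of size at most $2S$. Here we use that the live knots of each network are distinct, so that each partial sum of its live coefficients is zero or one of its slopes. Extend the definition by $D_{j+K}=D_j+D$.

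Given a fair arc $(i,j]$, let $I$ and $\tilde I$ be the slots of its neurons in the two networks. Exchange the contents of $I$ and $\tilde I$, matching the slots in increasing order. Then adjust the biases and use at most four reserved slots of each network for balanced patches. This gives networks $\xi,\tilde\xi$ with
$$f_\xi=f+(D_j-D_i),\qquad f_{\tilde\xi}=\tilde f-(D_j-D_i).$$
They lie in the box because $S\le2R^2$. For empty and full arcs no patch is needed. Along our sequence of arcs, the networks $\xi$ form a chain from $\theta^\circ$ to a relabelling of $\tilde\theta^\circ$.

We have $D_j-D_i=\alpha D$ with $0\le\alpha\le1$ pointwise. Each term of $\mathcal L$ is a convex function of a single value of its argument, so
$$\mathcal L(f_\xi)+\mathcal L(f_{\tilde\xi})\le\mathcal L(f)+\mathcal L(\tilde f).$$
The exchange preserves the total cost, and the patches add at most $16S/\sigma_w^2$. With Lemma 8 we get
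$$Q(\theta)Q(\tilde\theta)\le B^C\,Q(\xi)Q(\tilde\xi).\tag{12}$$

**The load.** Apply the same exchange of slots to the original pair $(\theta,\tilde\theta)$, and call the result $(\zeta,\tilde\zeta)$. Lemma 8 modified at most 100 neurons in the two networks, including all reserved ones. So $\xi$ is near $\zeta$, and $\tilde\xi$ is near $\tilde\zeta$.

For fixed $(I,\tilde I)$, the map $(\theta,\tilde\theta)\mapsto(\zeta,\tilde\zeta)$ permutes coordinates and so preserves Lebesgue measure. Moreover, almost every $(\zeta,\tilde\zeta)$ arises from at most $B^C$ choices of $(I,\tilde I)$. To see this, order the $2k$ slots of $(\zeta,\tilde\zeta)$ cyclically by their knots. Then $I\sqcup\tilde I$ agrees with a cyclic interval except in the at most 100 slots that hold neurons modified by Lemma 8.

By (12) and (4),
$$\mathbb E[F(\xi);\text{ both flat}]\le B^C\int(FQ)^*(\zeta)\,d\zeta\int Q^*(\tilde\zeta)\,d\tilde\zeta\le B^C\int F\,dQ.$$
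This is the required load. ∎
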